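# Parametric continuous-time linear fractional programming problems with perturbed matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu's strong duality theorem for parametric continuous-time linear fractional programs keeps the constraint matrices constant and fixed. We let all data vary. The constraint data are nonnegative, uniformly bounded and measurable, and the column sums of the instantaneous matrix stay away from zero. Each problem satisfies Levinson's condition, but its constant may degenerate along the sequence. For each prescribed zero pattern of the perturbed matrices, we determine the exact interval of possible limiting values. We also give a necessary and sufficient condition for the parametric theorem to hold for all objectives and all perturbations with that pattern. Under this condition, for time-independent patterns, nonzero coefficients bounded below and uniformly small matrix perturbations, we prove a Hölder estimate whose exponent is optimal in the worst case. Finally, for families with leading terms in powers of the parameter, we identify the true limiting primal and dual pair, whether or not the condition holds.

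**MSC:** 90C31; 90C32; 90C46

**Keywords:** parametric continuous-time linear fractional programming; strong duality; singular perturbation; Hölder stability

## 1 Introduction

Continuous-time linear programming began with the bottleneck problems of Bellman [1]. Tyndall [2] proved a duality theorem for constant matrices. Levinson [3] treated time-dependent matrices, assuming that the positive entries of the instantaneous matrix $B(t)$ are bounded below by some $\sigma>0$. Grinold [4, 5] covered bounded measurable data under algebraic and boundedness assumptions. Later work includes the conic approach of Shapiro [6] and the measure-valued theory of Shindin and Weiss [7]. Wu [8] studied piecewise continuous data by perturbing the right-hand sides. For fractional objectives, see Wen and Wu [9] and Jović [10].

The closest earlier result is Theorem 5.1 of Wu [11]. It considers a sequence of fractional problems with the same constant matrices and the same denominator. The numerator and the right-hand side vary on sets of small measure. Along a subsequence, the primal and dual solutions yield an optimal pair for the limiting problem, provided that a limiting scalar is positive or the numerator satisfies an additional inequality.

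The proof in [11] uses a bound on the dual solutions that depends on $\sigma$. This bound is lost when a zero entry of $B$ is perturbed. In finite dimensions, a strictly feasible linear program with a bounded feasible set is stable under perturbation of its matrix; see Robinson [12]. Singular cases were studied by Jeroslow [13] and Avrachenkov et al. [14]. In continuous time, strict feasibility at every positive time does not even ensure continuity of the value (Example 5.1).

We prove three results for the class of nonnegative data specified in Section 2.

- Theorem 5.1 gives all possible limiting values under perturbations with a prescribed zero pattern. It also characterizes the patterns for which the parametric duality theorem always holds. It contains Theorem 5.1 of [11], and it applies when the dual solutions are unbounded.
- Theorem 6.1 gives the rate $\eta^{1/d}$ for perturbations of size $\eta$ with such a pattern, where $d$ is a combinatorial depth. Here the patterns are time-independent, the nonzero coefficients are bounded below, and the matrices are perturbed in the supremum norm. For every $d$, an example attains this exponent.
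- Theorem 7.1 identifies the limiting problem for every family whose constraint coefficients have leading terms in powers of the parameter.

Duality for a single problem (Theorem 2.1) is not claimed as new. It follows from the classical theory [3–5] and Dinkelbach's reduction [15], and we include a short proof through an error bound of Hoffman type [16]. The exponential truncation of dual solutions goes back to Levinson and is used in [8, 9, 11]. The complements of our live sets are analogues of siphons in Petri nets [17]. The recursion for the orders is of the min–max kind used in tropical convexity [18]. The main new tool is Lemma 3.1, whose constant does not depend on the small entries of the perturbed matrix.

Section 2 introduces the problems. Sections 3 and 4 treat the convergence of primal and dual solutions. Sections 5, 6 and 7 contain the three theorems.

## 2 Continuous-time linear fractional programming problems with time-dependent matrices

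Fix $T>0$ and put $\Delta=\{(t,s):0\le s\le t\le T\}$. We write $\mu$ for Lebesgue measure on $[0,T]$ or $\Delta$. Functions are taken to be Borel, and relations between functions or sets hold up to null sets. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries, and $\|\cdot\|_1$ is the integral of this quantity. The inner product $\langle\cdot,\cdot\rangle$ and weak convergence refer to $L^2$. The distance $\operatorname{dist}$ and the Hausdorff distance $d_H$ refer to $L^1$.

A *datum* $D=(f_0,h_0,f,h,g,B,K)$ consists of real numbers $f_0,h_0$ and functions
$$f,h:[0,T]\to\mathbb R^q,\quad g:[0,T]\to\mathbb R^p,\quad B:[0,T]\to\mathbb R^{p\times q},\quad K:\Delta\to\mathbb R^{p\times q}.$$
For $M\ge1$, it is *$M$-admissible* if:

- all its entries are bounded by $M$ in absolute value;
- $h,g,B,K\ge0$ and $h_0\ge1/M$;
- $\max_iB_{ij}(t)\ge1/M$ for every $j$.

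An admissible datum is *regular* if it satisfies Levinson's condition: for some $\sigma>0$, each $B_{ij}(t)$ is either zero or at least $\sigma$. This is automatic when $B$ is constant.

Put
$$(\mathcal Kx)(t)=\int_0^tK(t,s)x(s)\,ds,\qquad(\mathcal K^\top z)(s)=\int_s^TK(t,s)^\top z(t)\,dt,\qquad R(x)=g+\mathcal Kx.$$
The primal and dual problems are
$$\text{(CLFP)}\qquad\max\ \Phi_D(x)=\frac{f_0+\langle f,x\rangle}{h_0+\langle h,x\rangle}\quad\text{subject to}\quad Bx\le R(x),\quad x\in L^2_+,$$
$$\text{(DCLFP)}\qquad\min\ \beta\quad\text{subject to}\quad B^\top z+\beta h\ge f+\mathcal K^\top z,\quad\langle g,z\rangle\le\beta h_0-f_0,\quad z\in L^2_+.$$
Let $F(D)$ be the primal feasible set and $V(D)$ the primal value. We regard $x_j$ as the level of activity $j$ and $R_i(x)$ as the supply of resource $i$.

In [11] the constraints are imposed at every $t$. For the data considered there this makes no difference: on the exceptional null set, take $x=0$ and take all entries of $z$ sufficiently large.

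Data that are compared are always $M$-admissible for a common $M$. Objects belonging to $D'$ or $D_n$ carry the same prime or index. Define
$$\delta(D,D')=|f_0-f_0'|+|h_0-h_0'|+\|f-f'\|_1+\|h-h'\|_1+\|g-g'\|_1+\|B-B'\|_1+\|K-K'\|_1.$$
We write $D_n\to D$ if $\delta(D,D_n)\to0$, which is equivalent to convergence in measure. Unless stated otherwise, $C$ depends only on $M,T,p,q$ and the constant $\sigma$ of the reference datum $D$.

If $x\in F(D)$, then $|x(t)|\le qM^2(1+\int_0^t|x|)$. Gronwall's inequality gives
$$|x(t)|\le L:=qM^2e^{qM^2T}.\tag{1}$$
Thus $F(D)$, which is closed, convex and contains $0$, is weakly compact. Since $\Phi_D$ is weakly continuous on it, (CLFP) has an optimal solution. For nonnegative $x,x'$ satisfying (1),
$$|\Phi_D(x)-\Phi_{D'}(x')|\le C\big(\delta(D,D')+\|x-x'\|_1\big).\tag{2}$$
For feasible $x$ and $(z,\beta)$, Fubini's theorem gives weak duality in the form
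$$0\le\langle z,R(x)-Bx\rangle\le\beta\big(h_0+\langle h,x\rangle\big)-\big(f_0+\langle f,x\rangle\big).\tag{3}$$

**Lemma 2.1.** *Let the entries of $B$ lie in $\{0\}\cup[\sigma,M]$ and those of $K$ in $[0,M]$. For $c,x\in L^2_+$, there is $y$ such that*
$$0\le y\le x,\qquad By\le c+\mathcal Ky,\qquad\|x-y\|_1\le C\|(Bx-c-\mathcal Kx)^+\|_1.$$

*Proof.* Put $v=(Bx-c-\mathcal Kx)^+$. Let $\omega\ge0$ solve the scalar equation
$$\sigma\omega(t)=|v(t)|+qM\int_0^t\omega.$$
Then $\|\omega\|_1\le\sigma^{-1}e^{qMT/\sigma}\|v\|_1$. The function with entries $y_j=(x_j-\omega)^+$ therefore satisfies the norm estimate.

Fix $i$ and $t$. If $(By)_i=0$, the constraint holds. Otherwise, some $j$ has $B_{ij}\ge\sigma$ and $y_j=x_j-\omega$. Hence
$$(By)_i\le(Bx)_i-\sigma\omega\le c_i+(\mathcal Ky)_i+qM\int_0^t\omega+|v|-\sigma\omega=c_i+(\mathcal Ky)_i.\qquad\square$$

If $D$ is regular, Lemma 2.1 with $c=g$, together with (1) and (2), yields
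$$\sup_{x'\in F(D')}\operatorname{dist}(x',F(D))\le C\delta(D,D'),\qquad V(D')\le V(D)+C\delta(D,D').\tag{4}$$

**Theorem 2.1 (Strong duality for one datum).** *If $D$ is regular, both problems have optimal solutions and their values are equal.*

*Proof.* Let $\beta=V(D)$. Then $\langle f-\beta h,y\rangle\le\beta h_0-f_0$ for all $y\in F(D)$. Put
$$\Psi(x,z)=\langle f-\beta h,x\rangle+\langle z,R(x)-Bx\rangle.$$
By Lemma 2.1, for a sufficiently large $C_1$, the set $Z=\{z:0\le z_i\le C_1\}$ satisfies
$$\min_{z\in Z}\Psi(x,z)\le\beta h_0-f_0\qquad\text{for all }x\in L^2_+.$$
The set $Z$ is convex and weakly compact, $L^2_+$ is convex, and $\Psi$ is affine and weakly continuous in each variable. Under these conditions Sion's theorem [19] gives $\sup_x\min_z\Psi=\min_z\sup_x\Psi$. Hence one $z\in Z$ satisfies $\Psi(x,z)\le\beta h_0-f_0$ for every $x\ge0$.

Taking $x=0$ gives the second dual constraint. Taking arbitrarily large multiples of each $x\ge0$ gives the first. Optimality follows from (3). $\square$

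## 3 Perturbation of primal problems

A *seed* of $D$ is a function $u\in L^2_+$ with $2Bu\le R(u)$. Seeds are feasible. If $u$ is a seed, so are $u1_{[0,\tau]}$ and $\theta u$ for $0\le\theta\le1$. Moreover, $R(\theta u)\ge\theta R(u)$.

Every admissible datum has a *greedy seed* $w$ satisfying
$$w_j(t)=\min_{i:\,B_{ij}(t)>0}\frac{R_i(w)(t)}{2qB_{ij}(t)}.\tag{5}$$
To construct it, iterate the right-hand side starting from $w^0=0$. The iterates increase and satisfy $2Bw^{m+1}\le R(w^m)\le R(w^{m+1})$. They are bounded by (1), and their limit is a seed satisfying (5).

The next lemma uses the supply left over by a seed to meet the new requirements that a perturbation creates.

**Lemma 3.1.** *Let $D$ be regular, let $D'$ be admissible, and let $u$ be a seed of $D'$. Define*
$$S_j=\{t:\ B_{ij}(t)=0\text{ and }R_i'(u)(t)<2LB'_{ij}(t)\text{ for some }i\}.$$
*Then every $x\in F(D)$ satisfies*
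$$\operatorname{dist}(x,F(D'))\le C\Big(\delta(D,D')+\|u\|_1+\sum_j\int_{S_j}x_j\Big).\tag{6}$$

*Proof.* Put
$$N_{ij}=B'_{ij}1_{\{B_{ij}=0\}},\qquad\bar B_{ij}=\max\{B_{ij},B'_{ij}\}1_{\{B_{ij}>0\}},\qquad\bar x_j=x_j1_{[0,T]\setminus S_j}.$$
Then $B'\le\bar B+N$ and $\bar B+N-B=(B'-B)^+$. The positive entries of $\bar B$ are at least $\sigma$.

By (1) and the definition of $S_j$, we have $N\bar x\le R'(u)/2$. Since $u$ is a seed,
$$c:=R'(u)-B'u-N\bar x\ge0.$$
Using $R'(u)\ge g'$, $\bar x\le x$ and $Bx\le g+\mathcal Kx$, we obtain
$$\bar B\bar x-c-\mathcal K'\bar x\le(B'-B)^+x+(g-g')+(\mathcal K-\mathcal K')x+\mathcal K'(x-\bar x)+B'u.$$
Apply Lemma 2.1 to $\bar B,K',c,\bar x$. It gives $0\le y\le\bar x$ with $\bar By\le c+\mathcal K'y$, and $\|\bar x-y\|_1$ is bounded by the right-hand side of (6). Now
$$B'(u+y)\le B'u+\bar By+N\bar x\le R'(u)+\mathcal K'y=R'(u+y).$$
Thus $u+y\in F(D')$, and (6) follows from the triangle inequality. $\square$

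We next determine how large the supplies can be. An *order triple* consists of measurable functions $\gamma_i(t)$, $b_{ij}(t)$ and $k_{ij}(t,s)$ with values in $\{0,1,2,\dots,\infty\}$, such that $\min_ib_{ij}(t)=0$ for all $j$. Starting from $r^0=\gamma$, define
$$\begin{aligned}a_j^m(t)&=\max_{i:\,b_{ij}(t)<\infty}\big(r_i^m(t)-b_{ij}(t)\big),\\ r_i^{m+1}(t)&=\min\Big\{\gamma_i(t),\ \min_j\operatorname*{ess\,inf}_{0<s<t}\big(k_{ij}(t,s)+a_j^m(s)\big)\Big\}.\end{aligned}\tag{7}$$
These functions are nonnegative, measurable by Tonelli's theorem, and nonincreasing in $m$. At each $t$ they are therefore eventually constant. Essential infima commute with countable infima, so the limits $r_i,a_j$ satisfy (7) without superscripts.

A *pattern for $D$* is a measurable zero–one matrix $P(t)$ with $P_{ij}=1$ wherever $B_{ij}>0$. Its order triple is defined as follows: $\gamma_i,b_{ij},k_{ij}$ equal $0$ where $g_i,P_{ij},K_{ij}$, respectively, are positive, and equal $\infty$ elsewhere. The *live sets* are
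$$I_i(P)=\{r_i=0\},\qquad J_j(P)=\{a_j=0\}.$$
Equivalently, they are the smallest sets satisfying
$$\begin{aligned}J_j&=\{t:\ t\in I_i\text{ whenever }P_{ij}(t)=1\},\\ I_i&=\{g_i>0\}\cup\Big\{t:\ \sum_j\int_{J_j\cap[0,t]}K_{ij}(t,s)\,ds>0\Big\}.\end{aligned}\tag{8}$$
Thus an activity is live when all the resources it may need are live. A resource is live when it is supplied externally or produced by earlier live activity.

For the smallest pattern $P_B=(1_{\{B_{ij}>0\}})$, write $I_i(D)$ and $J_j(D)$. Monotonicity of (7) gives $J_j(P)\subseteq J_j(D)$.

Below, $0<\epsilon<1$ and $\epsilon^\infty=0$.

**Lemma 3.2.** *Let $D$ be regular, and suppose that an order triple satisfies*
$$g_i\le M\epsilon^{\gamma_i},\qquad K_{ij}\le M\epsilon^{k_{ij}},\qquad B_{ij}\ge\epsilon^{b_{ij}}/M.$$
*Then $x_j\le L\epsilon^{a_j}$ for all $x\in F(D)$. In particular, for any regular datum, every feasible $x_j$ vanishes outside $J_j(D)$.*

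*Proof.* Put $\lambda(t)=M^2e^{qM^2t}$ and $\bar x_j=\epsilon^{a_j}\lambda$. By (7),
$$R_i(\bar x)\le M\epsilon^{r_i}\Big(1+q\int_0^t\lambda\Big)=\epsilon^{r_i}\lambda/M.$$
Given $j,t$, choose $i$ with $b_{ij}<\infty$ and $a_j+b_{ij}=r_i$. Then $B_{ij}\ge\sigma$ and $B_{ij}\bar x_j\ge R_i(\bar x)$. Since $B_{ij}x_j\le R_i(x)$,
$$\sigma(x_j-\bar x_j)^+(t)\le M\int_0^t|(x-\bar x)^+|.$$
Summing over $j$ and using Gronwall's inequality gives $x\le\bar x$.

For the last assertion, use the triple of $P_B$ and replace $M$ by $\max\{M,1/\sigma\}$. $\square$

Call a sequence of nonnegative functions $\phi_n$ *nondegenerate on $A$* if
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mu\big(A\cap\{\phi_n<\eta\}\big)=0.$$
This holds if $\phi_n$ converges in measure to a function that is positive on $A$. The property is preserved by finite minima and products of sequences. Since the underlying measure is finite, it is also preserved by countable unions of sets.

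**Lemma 3.3.** *Let $D_n$ be $M$-admissible, with greedy seeds $w_n$. Fix an order triple and numbers $0<\epsilon_n<1$. Suppose that:*

- *$B_{n,ij}\le M\epsilon_n^{b_{ij}}$;*
- *$\epsilon_n^{-\gamma_i}g_{n,i}$ is nondegenerate on $\{\gamma_i<\infty\}$;*
- *$\epsilon_n^{-k_{ij}}K_{n,ij}$ is nondegenerate on $\{k_{ij}<\infty\}$.*

*Then $\epsilon_n^{-r_i}R_{n,i}(w_n)$ is nondegenerate on $\{r_i<\infty\}$.*

*Proof.* We prove the assertion with $r^m$ in place of $r$, by induction on $m$. For $m=0$ it follows from $R_n(w_n)\ge g_n$.

Assume it for $m$. On $\{a_j^m<\infty\}$, formulas (5) and (7) give
$$\epsilon_n^{-a_j^m}w_{n,j}\ge\frac1{2qM}\min_{i:\,b_{ij}<\infty}\epsilon_n^{-r_i^m}R_{n,i}(w_n).$$
So the left-hand side is nondegenerate there. Fix $i,j$ and put
$$A=\{(t,s):k_{ij}(t,s)+a_j^m(s)=r_i^{m+1}(t)<\infty\}.$$
As a product of nondegenerate sequences,
$$\phi_n(t,s)=\epsilon_n^{-r_i^{m+1}(t)}K_{n,ij}(t,s)w_{n,j}(s)$$
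is nondegenerate on $A$.

Let $A_t$ be the section of $A$ at $t$. For $\theta,\eta>0$, Tonelli's theorem gives
$$\mu\Big\{t:\ \mu(A_t)\ge2\theta,\ \int_{A_t}\phi_n\,ds<\theta\eta\Big\}\le\theta^{-1}\mu\big(A\cap\{\phi_n<\eta\}\big).$$
Indeed, for each such $t$, we have $\phi_n<\eta$ on a part of $A_t$ of measure at least $\theta$. The integral is at most $\epsilon_n^{-r_i^{m+1}}R_{n,i}(w_n)$. Taking the union over $\theta=1,1/2,1/3,\dots$, we find that this last sequence is nondegenerate on $\{t:\mu(A_t)>0\}$.

It is also nondegenerate on $\{\gamma_i=r_i^{m+1}<\infty\}$. As $j$ varies, these sets cover $\{r_i^{m+1}<\infty\}$, because a finite essential infimum of an integer-valued function is attained on a set of positive measure. This completes the induction.

Finally, $\{r_i<\infty\}$ is the union of the sets $\{r_i^m=r_i<\infty\}$. $\square$

**Proposition 3.1.** *Let $D_n\to D$ with $D$ regular, and let $J_1,\dots,J_q$ be measurable sets. Suppose that there are seeds $u_n$ of $D_n$ such that, for all $i,j$,*
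$$\frac{B_{n,ij}}{R_{n,i}(u_n)}\longrightarrow0\quad\text{in measure on }J_j\cap\{B_{ij}=0\},\tag{9}$$
*where $0/0=0$ and $c/0=\infty$ for $c>0$. Then $\operatorname{dist}(x,F(D_n))\to0$, uniformly over those $x\in F(D)$ for which each $x_j$ vanishes outside $J_j$.*

*If $J_j=J_j(D)$ for all $j$, then $d_H(F(D_n),F(D))\to0$ and $V(D_n)\to V(D)$. In this case every weak cluster point of primal optimal solutions $x_n$ for $D_n$ is optimal for $D$.*

*Proof.* Apply Lemma 3.1 with the seed $\theta u_n$, where $0<\theta\le1$. At each point of $S_j$, some ratio in (9) with $B_{ij}=0$ exceeds $\theta/(2L)$. Hence $\mu(S_j\cap J_j)\to0$. By (1) and (6), the upper limit of the supremum of the distances is at most $C\theta$. Let $\theta\to0$.

If $J_j=J_j(D)$, Lemma 3.2 shows that this covers all of $F(D)$. Together with (4) and (2), it proves convergence of the feasible sets and values.

Choose $y_n\in F(D)$ with $\|x_n-y_n\|_1\to0$. By (1), $x_n-y_n\to0$ in $L^2$ as well. By (2), $\Phi_D(y_n)\to V(D)$. The last assertion follows because $F(D)$ is weakly closed and $\Phi_D$ is weakly continuous on it. $\square$

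## 4 Perturbation of dual problems

The dual optimal solutions need not be bounded, even in $L^1$ and under (9); see Example 6.1. We therefore truncate them using the limiting datum. For regular $D$, put
$$\tau_0=M(1+|V(D)|),\qquad\rho(t)=\frac{\tau_0}{\sigma}e^{pM(T-t)/\sigma}.$$
Then
$$\sigma\rho(t)=\tau_0+pM\int_t^T\rho.\tag{10}$$
Define
$$(\Pi_Dz)_i(t)=\begin{cases}\min\{z_i(t),\rho(t)\},&t\in I_i(D),\\ \rho(t),&t\notin I_i(D).\end{cases}$$

**Proposition 4.1.** *Assume the hypotheses of Proposition 3.1 with $J_j=J_j(D)$. Let $(z_n,\beta_n)$ be dual feasible for $D_n$, with $\beta_n\to\beta:=V(D)$. Then, for every weak cluster point $z$ of $\Pi_Dz_n$, the pair $(z,\beta)$ is dual optimal for $D$.*

*Proof.* Since $R_n(u_n)-B_nu_n\ge R_n(u_n)/2$, inequality (3) shows that $z_{n,i}R_{n,i}(u_n)$ is bounded in $L^1$. Multiplying by the ratio in (9) and using Markov's inequality, we obtain
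$$B_{n,ij}z_{n,i}\to0\quad\text{in measure on }J_j(D)\cap\{B_{ij}=0\}.\tag{11}$$

Write $\bar z_n=\Pi_Dz_n$ and $z'_{n,i}=\min\{z_{n,i},\rho\}$. By (8), $g_i=0$ outside $I_i(D)$. Also, $K_{ij}(t,s)=0$ when $t\notin I_i(D)$ and $s\in J_j(D)$. Consequently
$$\langle g,\bar z_n\rangle=\langle g,z_n'\rangle\le\langle g_n,z_n\rangle+o(1)\le\beta h_0-f_0+o(1),\tag{12}$$
and $(\mathcal K^\top\bar z_n)_j=(\mathcal K^\top z_n')_j$ on $J_j(D)$.

Consider the uniformly bounded functions
$$v_n=\big(f-\beta h+\mathcal K^\top\bar z_n-B^\top\bar z_n\big)^+.$$
Fix $j,t$. If $\bar z_{n,i}(t)=\rho(t)$ for some $i$ with $B_{ij}(t)>0$, then $v_{n,j}(t)=0$ by (10).

Otherwise, $t\in J_j(D)$, and $\bar z_{n,i}(t)=z_{n,i}(t)<\rho(t)$ whenever $B_{ij}(t)>0$. The dual constraint for $D_n$ and the inequality $z_n'\le z_n$ then give, at $t$,
$$\begin{aligned}v_{n,j}\le{}&|(f-\beta h)-(f_n-\beta_nh_n)|+|(\mathcal K^\top-\mathcal K_n^\top)z_n'|\\&+\rho(0)|B_n-B|+\sum_{i:\,B_{ij}=0}B_{n,ij}z_{n,i}.\end{aligned}$$
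The first three terms tend to zero in $L^1$. The last tends to zero in measure on $J_j(D)$ by (11). Thus $v_n\to0$ in measure, and hence in $L^2$.

Passing to the weak limit here and in (12) shows that $(z,\beta)$ is feasible. It is optimal by (3). $\square$

## 5 Strong duality theorem for the parametric formulation with perturbed matrices

Let $D$ be regular and let $P$ be a pattern for $D$. A *$P$-perturbation* is a sequence of regular data $D_n\to D$, admissible for some common $M$, with $B_{n,ij}=0$ wherever $P_{ij}=0$. The Levinson constants of $D_n$ may tend to zero. No restriction is placed on the supports of $g_n$ and $K_n$. The choice $P\equiv1$ allows every entry of $B$ to vary.

Define
$$V_P(D)=\max\{\Phi_D(x):\ x\in F(D),\ x_j=0\text{ outside }J_j(P)\text{ for all }j\}.$$

**Theorem 5.1 (Parametric strong duality theorem).** *Let $D$ be regular and let $P$ be a pattern for $D$.*

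(i) *Every $P$-perturbation satisfies*
$$V_P(D)\le\liminf_nV(D_n)\le\limsup_nV(D_n)\le V(D).$$
*Conversely, every number in $[V_P(D),V(D)]$ is the limit of $V(D_n)$ for some $P$-perturbation.*

(ii) *Suppose that*
$$J_j(P)=J_j(D)\qquad\text{for }j=1,\dots,q.\tag{13}$$
*Let $D_n$ be a $P$-perturbation, and choose any optimal solutions $x_n$ and $(z_n,\beta_n)$. Then*
$$d_H(F(D_n),F(D))\to0,\qquad\Phi_{D_n}(x_n)=\beta_n\to\beta^*:=V(D).$$
*The sequences $x_n$ and $\Pi_Dz_n$ are uniformly bounded. For any of their weak cluster points $x^*$ and $z^*$, the solutions $x^*$ and $(z^*,\beta^*)$ are primal and dual optimal for $D$. If $P=P_B$, then moreover*
$$d_H(F(D_n),F(D))+|\beta_n-\beta^*|\le C\delta(D,D_n).\tag{14}$$

(iii) *If (13) fails, there is an objective for which $V(D)>0$, while replacing $B$ by $B+\epsilon P$ gives the value $0$ for every $\epsilon>0$.*

*Thus (13) is necessary and sufficient for the convergence in (ii) to hold for all objectives and all $P$-perturbations.*

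*Proof.* Let $D_n$ be a $P$-perturbation. Apply Lemma 3.3 to the triple of $P$, with $\epsilon_n=1/2$. Its hypotheses hold because $B_n\le MP$, and because $g_n\to g$ and $K_n\to K$ in measure. Hence $R_{n,i}(w_n)$ is nondegenerate on $I_i(P)$.

On $J_j(P)\cap\{B_{ij}=0\}$, we have $B_{n,ij}\to0$ in measure. At each point $t$ of this set, either $P_{ij}(t)=0$, so that $B_{n,ij}(t)=0$, or $t\in I_i(P)$. Therefore (9) holds with $u_n=w_n$ and $J_j=J_j(P)$.

Proposition 3.1 and (2) give the lower bound in (i), and (4) gives the upper bound. Under (13), Theorem 2.1 and Propositions 3.1 and 4.1 give the convergence assertions in (ii). If $P=P_B$, the sets $S_j$ in Lemma 3.1 are empty for $u=0$. Then (14) follows from (6), (4) and (2).

For the converse in (i), let $D_{\epsilon,\eta}$ be obtained by replacing $B$ with $B+\epsilon P$ and $g$ with $g+\eta\mathbf1$, where $0\le\eta\le L\epsilon$. These data are regular, and they are $(M+L)$-admissible for $\epsilon<1$.

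We have $F(D_{\epsilon,0})\subseteq F(D)$ and $J_j(D_{\epsilon,0})=J_j(P)$. Lemma 3.2 therefore gives $V(D_{\epsilon,0})\le V_P(D)$. On the other hand, (1) gives $F(D)\subseteq F(D_{\epsilon,L\epsilon})$, so $V(D_{\epsilon,L\epsilon})\ge V(D)$.

For fixed $\epsilon$, the value is continuous in $\eta$, by (4) applied in both directions. It thus takes every prescribed value in $[V_P(D),V(D)]$ at some $\eta\in[0,L\epsilon]$. Letting $\epsilon\to0$ produces the required perturbation.

For (iii), choose $f_0=0$, $h_0=1$, $h=0$ and $f_j=1_{J_j(D)\setminus J_j(P)}$. Lemma 3.2 gives $V(D_{\epsilon,0})=0$. Lemma 3.3, applied to the constant sequence $D$ and the triple of $P_B$, shows that the greedy seed satisfies $R_i(w)>0$ on $I_i(D)$. By (5), $w_j>0$ on $J_j(D)$. Hence $V(D)\ge\langle f,w\rangle>0$. $\square$

**Remark 5.1.** The setting of [11, Theorem 5.1] is a special case with $P=P_B$, for which (13) is automatic. There $\delta(D,D_{\epsilon_k})=O(\epsilon_k)$, so (14) gives convergence of the whole sequence of values at the rate $O(\epsilon_k)$.

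The transformed variables in [11] are $\alpha_n=(h_0+\langle h,x_n\rangle)^{-1}$ and $y_n=\alpha_nx_n$. Along any subsequence on which $x_n$ converges weakly, $\alpha_n$ converges and $y_n$ converges weakly. By (1), $\alpha_n\ge1/(M+MLT)$. The case $\alpha_0^*=0$ therefore never occurs, and the inequalities (50), (61) and (62) of [11] are unnecessary.

**Example 5.1.** Maximize $\int_0^Tx$ subject to
$$0\le x(t)\le1,\qquad\epsilon x(t)\le\eta+\int_0^tx(s)\,ds.$$
At $\epsilon=\eta=0$ the value is $T$, and $x=1/2$ satisfies every constraint strictly for $t>0$. For $\epsilon>0$ and $\eta=0$, Gronwall's inequality forces $x=0$. Here $J_1(D)=[0,T]$, whereas $J_1(P)=\varnothing$ for $P\equiv1$.

For $\eta=e^{-\theta/\epsilon}$ with $0<\theta<T$, the largest feasible function is $\min\{1,\epsilon^{-1}e^{(t-\theta)/\epsilon}\}$. The values then tend to $T-\theta$.

## 6 Rate of convergence for the parametric formulation

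In this section, assume that each entry of $g$, $B$ and $K$ is either identically zero or bounded below by a positive constant. Let $P$ be a constant pattern. The corresponding iterates (7) are then independent of $t>0$.

Call an index *live* if its live set for $P$ is $[0,T]$. The *depth* of a live resource is $d_i=\min\{m:r_i^m=0\}$. Put
$$d=\max\Big(\{1\}\cup\{d_i:\ P_{ij}=1\text{ and }B_{ij}=0\text{ for some live }j\}\Big).$$

**Theorem 6.1.** *Under these assumptions, suppose that (13) holds. Let $D'$ be $M$-admissible, with $B'_{ij}=0$ whenever $P_{ij}=0$, and suppose that*
$$\delta(D,D')+\|B'-B\|_\infty+\|K'-K\|_\infty\le\eta\le1.$$
*Then, with $C$ depending only on $D$, $P$ and $M$,*
$$d_H(F(D'),F(D))+|V(D')-V(D)|\le C\eta^{1/d}.\tag{15}$$
*Moreover, $d\le\max\{1,\min\{p,q\}-1\}$.*

*Proof.* The left-hand side of (15) is bounded, so we may assume that $\eta$ is small. Then $K'\ge K/2$. The set
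$$E=\{t:\ g_i'(t)<g_i(t)/2\text{ for some }i\}$$
has measure at most $C\eta$. Put $\ell(t)=\mu([0,t]\setminus E)$, and let $w$ be the greedy seed of $D'$.

We claim that, for some $c>0$ independent of $D'$, every live resource satisfies
$$R_i'(w1_{[0,\tau]})(t)\ge c\,\ell(\tau)^{d_i}\qquad(t\notin E,\ 0\le\tau\le t).\tag{16}$$
We use induction on the depth, decreasing $c$ finitely many times. If $d_i=0$, the claim follows from $g_i'\ge g_i/2$ outside $E$.

If $d_i\ge1$, there is an activity $j$ with $K_{ij}>0$ such that every $i'$ with $P_{i'j}=1$ has $d_{i'}\le d_i-1$. The induction hypothesis with $\tau=t$, formula (5), and $\ell\le T$ give $w_j\ge c\,\ell^{d_i-1}$ outside $E$. Since
$$\int_{[0,\tau]\setminus E}\ell^{d_i-1}=\ell(\tau)^{d_i}/d_i$$
and $K'_{ij}\ge K_{ij}/2$, we obtain (16).

Choose $\tau=\mu(E)+(2L\eta/c)^{1/d}$. For small $\eta$, we have $\tau\le\min\{1,T\}$. Put $u=w1_{[0,\tau]}$. If $j$ is live, $P_{ij}=1$ and $B_{ij}=0$, then
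$$R_i'(u)(t)\ge c\,\ell(\tau)^d\ge2L\eta\ge2LB'_{ij}(t)\qquad(t\ge\tau,\ t\notin E).$$
Thus $S_j\subseteq[0,\tau]\cup E$ for every live $j$. For the other activities, (13) and Lemma 3.2 give $x_j=0$ throughout $F(D)$. Since $\|u\|_1\le L\tau$, the estimate (15) follows from (6), (4) and (2).

For the bound on $d$, put $\mathcal I^m=\{i:r_i^m=0\}$ and $\mathcal J^m=\{j:a_j^m=0\}$, with $\mathcal I^{-1}=\mathcal J^{-1}=\varnothing$. The set $\mathcal I^m$ determines $\mathcal J^m$, which in turn determines $\mathcal I^{m+1}$. Hence each of these chains increases strictly until it becomes constant.

Suppose that $j$ is live, $P_{ij}=1$ and $d_i=n$. Then $i\notin\mathcal I^{n-1}$ and $j\notin\mathcal J^{n-1}$, although both indices eventually enter their chains. Both chains therefore increase strictly through index $n$. This gives $p,q\ge n+1$. $\square$

**Example 6.1 (Sharpness).** Fix $d\ge1$. Maximize $\int_0^Tx_d$ over nonnegative $x_0,\dots,x_d$ subject to
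$$x_0+x_d\le1,\qquad x_i(t)\le\int_0^tx_{i-1}\quad(1\le i<d),\qquad\epsilon x_d(t)\le\int_0^tx_{d-1}.$$
Number the rows $0,\dots,d$. Let $D$ be the datum at $\epsilon=0$, and let $P$ be the pattern of the instantaneous matrix for $\epsilon>0$. Then $p=q=d+1$ and $d_i=i$. Every activity is live, so (13) holds.

We have $V(D)=T$. For $\epsilon>0$, successive integration gives $\epsilon x_d(t)\le t^d/d!$. Hence, for small $\epsilon$,
$$V(D)-V(D_\epsilon)\ge\int_0^T\Big(1-\frac{t^d}{d!\,\epsilon}\Big)^+dt=\frac d{d+1}(d!\,\epsilon)^{1/d}.$$
Neither the exponent in (15) nor the bound on $d$ can therefore be improved in general.

The dual constraints include $z_0+\epsilon z_d\ge1$ and $\int z_0\le\beta$. Every dual optimal solution thus satisfies
$$\|z_d\|_1\ge\frac{T-V(D_\epsilon)}{\epsilon},$$
which tends to infinity when $d\ge2$. So the dual solutions in Theorem 5.1(ii) cannot be used without truncation.

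**Remark 6.1.** Condition (13) alone gives no Hölder rate. Consider the objective $\int x$ with the constraints $0\le x\le1$ and $\epsilon x(t)\le e^{-1/t}$. Condition (13) holds, but the loss of value is at least $1/(2\log(2/\epsilon))$ for small $\epsilon$.

## 7 Strong duality theorem for the rescaled limit

When (13) fails, setting the parameter equal to zero may give the wrong limiting problem. We now find the correct one for a broad class of families.

Let $D_\epsilon$, $0<\epsilon<\epsilon_0\le1$, be $M$-admissible. Suppose that its objective data converge to $f_0,h_0,f,h$, the functions converging in measure. We say that the family *has leading terms* if, for some order triple,
$$g_{\epsilon,i}=\epsilon^{\gamma_i}\hat g_{\epsilon,i},\qquad B_{\epsilon,ij}=\epsilon^{b_{ij}}\hat B_{\epsilon,ij},\qquad K_{\epsilon,ij}=\epsilon^{k_{ij}}\hat K_{\epsilon,ij},$$
and the following conditions hold:

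- the finite values of $b$ are bounded;
- the hatted functions take values in $[0,M]$, and $\hat B_{\epsilon,ij}\ge1/M$;
- as $\epsilon\to0$, they converge in measure to positive functions $\hat g_i,\hat B_{ij},\hat K_{ij}$.

Each $D_\epsilon$ is then regular. For example, let $B_\epsilon,K_\epsilon\ge0$ be time-independent and analytic at $\epsilon=0$, with no zero column in $B_0$. Let $g_\epsilon\ge0$ be a polynomial in $\epsilon$ with bounded measurable coefficients. These constraint data satisfy the conditions for suitable $M$ and $\epsilon_0$.

Let $r,a$ be the limits of (7). Define $\tilde D$ by keeping $f_0,h_0$ and setting
$$\begin{aligned}\tilde B_{ij}&=\hat B_{ij}1_{\{a_j+b_{ij}=r_i<\infty\}}+1_{\{a_j=r_i=\infty\}},\\ \tilde K_{ij}(t,s)&=\hat K_{ij}(t,s)1_{\{k_{ij}(t,s)+a_j(s)=r_i(t)<\infty\}},\\ \tilde g_i&=\hat g_i1_{\{\gamma_i=r_i<\infty\}},\qquad\tilde f_j=f_j1_{\{a_j=0\}},\qquad\tilde h_j=h_j1_{\{a_j=0\}}.\end{aligned}$$
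An index attaining the maximum in (7) supplies an entry of size at least $1/M$ in each column of $\tilde B$. Thus $\tilde D$ is $M$-admissible and regular, with $\sigma=1/M$.

**Theorem 7.1 (Strong duality theorem, rescaled form).** *If $D_\epsilon$ has leading terms, then*
$$\lim_{\epsilon\downarrow0}V(D_\epsilon)=V(\tilde D).$$
*Let $\epsilon_n\to0$, and let $x_n$ and $(z_n,\beta_n)$ be optimal for $D_{\epsilon_n}$. Put*
$$\xi_{n,j}=\epsilon_n^{-a_j}x_{n,j},\qquad\zeta_{n,i}=\epsilon_n^{r_i}z_{n,i},$$
*with $\xi_{n,j}=0$ where $a_j=\infty$. Then $\xi_n$ and $\Pi_{\tilde D}\zeta_n$ are uniformly bounded. For any of their weak cluster points $\xi$ and $\zeta$, the solutions $\xi$ and $(\zeta,V(\tilde D))$ are primal and dual optimal for $\tilde D$.*

*Proof.* We define an equivalent datum $\tilde D_\epsilon$. Where $r_i(t)<\infty$, put
$$\tilde B_{\epsilon,ij}=\epsilon^{a_j-r_i}B_{\epsilon,ij},\qquad\tilde K_{\epsilon,ij}(t,s)=\epsilon^{a_j(s)-r_i(t)}K_{\epsilon,ij}(t,s),\qquad\tilde g_{\epsilon,i}=\epsilon^{-r_i}g_{\epsilon,i}.$$
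Where $r_i(t)=\infty$, use the corresponding row of $\tilde D$. Multiply $f_{\epsilon,j}$ and $h_{\epsilon,j}$ by $\epsilon^{a_j}$, and keep the two scalar coefficients.

On the rows with $r_i<\infty$, the exponents
$$a_j+b_{ij}-r_i,\qquad k_{ij}(t,s)+a_j(s)-r_i(t),\qquad\gamma_i-r_i$$
are nonnegative by (7). Each column has an entry of size at least $1/M$, as for $\tilde B$. Hence $\tilde D_\epsilon$ is $M$-admissible, and $\tilde D_\epsilon\to\tilde D$ by bounded convergence.

Consider the substitution $x_j=\epsilon^{a_j}\xi_j$. Where $r_i<\infty$,
$$(\tilde B_\epsilon\xi)_i=\epsilon^{-r_i}(B_\epsilon x)_i,\qquad\tilde R_{\epsilon,i}(\xi)=\epsilon^{-r_i}R_{\epsilon,i}(x).\tag{17}$$
Where $r_i(t)=\infty$, the equations (7) give
$$g_{\epsilon,i}(t)=0,\qquad\epsilon^{a_j(t)}B_{\epsilon,ij}(t)=0,\qquad\epsilon^{a_j(s)}K_{\epsilon,ij}(t,s)=0.\tag{18}$$
These rows of $D_\epsilon$ thus hold automatically after the substitution. The corresponding rows of $\tilde D_\epsilon$ say exactly that $\xi_j=0$ where $a_j=\infty$.

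By Lemma 3.2, every $x\in F(D_\epsilon)$ arises from such a $\xi$, with $\xi_j\le L$. The substitution is therefore a bijection between the feasible sets. It preserves objective values and seeds.

By (18), the substitution $\zeta_i=\epsilon^{r_i}z_i$ gives $\langle\tilde g_\epsilon,\zeta\rangle=\langle g_\epsilon,z\rangle$ and multiplies the $j$th dual constraint by $\epsilon^{a_j}$. Hence $(\zeta_n,\beta_n)$ is dual feasible for $\tilde D_{\epsilon_n}$, and $\beta_n=V(\tilde D_{\epsilon_n})$ by Theorem 2.1 applied to $D_{\epsilon_n}$.

Let $u_n$ be the seed of $\tilde D_{\epsilon_n}$ corresponding to the greedy seed of $D_{\epsilon_n}$. By Lemma 3.3 and (17), $\tilde R_{\epsilon_n,i}(u_n)$ is nondegenerate on $\{r_i<\infty\}$. On $\{\tilde B_{ij}=0\}$, the entries $\tilde B_{\epsilon_n,ij}$ tend to zero in measure, and they vanish where $r_i=\infty$.

Thus (9) holds for $\tilde D_{\epsilon_n}\to\tilde D$, with $J_j=J_j(\tilde D)$. Propositions 3.1 and 4.1 give all the assertions. $\square$

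**Example 7.1.** Take $T=1$ and maximize $\int x_1$ over $x\ge0$ subject to
$$\epsilon x_1(t)\le\int_0^tx_2,\qquad x_1\le1,\qquad x_2\le\epsilon.$$
The recursion gives $r=(1,0,1)$ and $a=(0,1)$. The limiting constraints are $\xi_1(t)\le\int_0^t\xi_2$ and $\xi_1,\xi_2\le1$, so the limiting value is $1/2$. For the pattern of the perturbed matrix, the interval in Theorem 5.1(i) is $[0,1]$.

In Example 5.1 with $\eta=\epsilon^N$, the integral constraint has $r^m=(N-m)^+$, and the limiting value is $T$ for every positive integer $N$. The choices $\eta=0$ and $\eta=e^{-\theta/\epsilon}$ have the same Taylor series at zero but give different limits. Thus, for merely smooth families, the Taylor coefficients do not determine the limiting problem.
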